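\documentclass{llncs}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{listings}
\usepackage{url}

\newcommand{\Sq}{\textit{Squares}}
\newcommand{\Init}{\textit{Init}}
\newcommand{\Done}{\textit{Done}}
\newcommand{\Bnd}{\textit{Box}}
\newcommand{\TR}{\textit{Tr}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Undecidability of Inferring Loop Alignments\\ with Linear Integer Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We prove that it is undecidable whether the loops of one fixed program can be interleaved so that a given valid assertion has an inductive invariant in quantifier free linear integer arithmetic (QFLIA). The program consists of a constant number of copies of a loop that computes $x^2$ by repeated addition in two ways. The assertion is a conjunction of linear equations, and its validity is checked by adding up coefficients.
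\end{abstract}

\section{Introduction}

Shoham~\cite{shoham} proved that no algorithm decides whether a QFLIA transition system and safety property have a QFLIA inductive invariant. The reduction runs a counter machine alongside a small program, which computes $x^2$ in one loop and $2x^2$ in another and then compares the results. That program lacks a linear invariant only because of the order in which its loops run. Pair each iteration of the first loop with two iterations of the second. Then the second accumulator is twice the first after every round, and this proves the assertion whatever the counter machine does. Tools for relational verification use this freedom: they search for an \emph{alignment} of the loops together with an invariant~\cite{pdsc,farzan,unno,hyhorn}.

Shemer, Gurfinkel, Shoham and Vizel~\cite[Lemma 3]{pdsc} showed that the joint search is undecidable too, by adding an idle second copy to an instance of ordinary invariant inference. In their reduction there is nothing to align, and the counter machine is still part of the program. The undecidability results for semilinear and polyhedral invariants in~\cite{fijalkow,porous,monniaux} also encode an undecidable problem in the transitions.

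We show that once the alignment is part of the search, the machine can be dropped, and loops that compute $x^2$ suffice. The joint search is undecidable for a \emph{fixed} program made of identical independent loops, with only the assertion as input (Theorem~\ref{thm:main}). The number of loops is a large constant, which we do not optimize. The program always terminates, its safety is decidable in polynomial time, and so is invariant inference when the loops run sequentially or in lock-step. Thus the choice of an alignment is a source of undecidability in its own right. The theorem also covers invariants in full Presburger arithmetic, and it shows that the number of disjuncts needed has no computable bound.

We then consider alignments with a bounded number of phases, in each of which the loops run at constant speeds. For one phase the problem is decidable. For two phases, with the number of loops part of the input, an algorithm would solve Hilbert's tenth problem over $\QQ$ (Theorem~\ref{thm:phases}), which recent preprints prove undecidable~\cite{h10q,bb}. Theorem~\ref{thm:main} does not depend on these preprints.

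\section{The Problem of Inferring Aligned QFLIA Invariants}

A QFLIA formula is a Boolean combination of linear inequalities with integer coefficients over integer variables. As in~\cite{shoham}, it has no divisibility predicates. A \emph{Presburger} formula may also use quantifiers and divisibility by constants. A \emph{cube} is a conjunction of linear inequalities. Vectors are compared coordinatewise, $e_i$ is the $i$th unit vector, and $\zero$ and $\one$ are the all-zero and all-one vectors. Distances and lengths refer to the maximum norm $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the absolute values of the coordinates.

\begin{figure}
\footnotesize
\begin{lstlisting}
Squares_k(int x){
  assume (x > 0);
  t1:=0; y1:=0; s1:=0;  ...  tk:=0; yk:=0; sk:=0;
  while (t1<x) { y1:=y1+x; s1:=s1+2*t1+1; t1++; }
  ...
  while (tk<x) { yk:=yk+x; sk:=sk+2*tk+1; tk++; }
  assert (P);
}
\end{lstlisting}
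\caption{The program $\Sq_k$. Each loop computes $x^2$ both as $x+\dots+x$ and as $1+3+\dots+(2x-1)$.\label{fig:prog}}
\end{figure}

We study the program $\Sq_k$ of Fig.~\ref{fig:prog}. A state is a tuple $(x,t,y,s)\in\ZZ\times\ZZ^k\times\ZZ^k\times\ZZ^k$. Let
\begin{align*}
\Init &:= x>0\wedge t=y=s=\zero, \qquad\qquad \Done := \textstyle\bigwedge_i t_i\ge x,\\
\Bnd &:= x>0\wedge \textstyle\bigwedge_i 0\le t_i\le x .
\end{align*}
For a nonempty set $S\subseteq\{1,\dots,k\}$, the transition $\TR_S$ executes the body of loop $i$ once for each $i\in S$ with $t_i<x$, and changes nothing else.

An \emph{assertion} $P$ is a conjunction of equations $\ell=0$, where
\begin{equation}\label{eq:ell}
\ell(y,s)=\sum_{i=1}^k (\alpha_i y_i+\beta_i s_i),\qquad \alpha_i,\beta_i\in\ZZ .
\end{equation}
The program ends with $y_i=s_i=x^2$ for all $i$. So it is safe exactly when the coefficients of each equation sum to zero. In that case we call $P$ \emph{valid}.

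Following~\cite[Definition 4]{pdsc}, a \emph{composition-invariant pair} for $P$, or \emph{pair} for short, consists of an invariant $I$ and a condition $C_S$ for each nonempty $S$. The condition says when the loops in $S$ may be scheduled. For all $S$ we require the following, where $I'$ is $I$ evaluated in the next state.
\begin{center}
\begin{tabular}{r@{\quad}l@{\qquad}l}
(i) & $\Init\Rightarrow I$ & (initiation)\\
(ii) & $I\wedge C_S\wedge \TR_S\Rightarrow I'$ & (consecution)\\
(iii) & $I\wedge\Done\Rightarrow P$ & (safety)\\
(iv) & $I\Rightarrow\bigvee_{S'} C_{S'}$ & (coverage)\\
(v) & $C_S\wedge\neg\Done\Rightarrow\bigvee_{i\in S}t_i<x$ & (fairness)
\end{tabular}
\end{center}
In a \emph{QFLIA pair}, $I$ and all the $C_S$ are QFLIA formulas. In a \emph{Presburger pair}, $I$ is a Presburger formula and the $C_S$ may be arbitrary sets of states. A \emph{run} of a pair starts in an initial state, takes transitions allowed by the conditions, and stops when $\Done$ holds.

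\begin{definition}[Inference of aligned QFLIA invariants]
The problem of \emph{inferring aligned QFLIA invariants} for $\Sq_k$ takes a valid assertion $P$ as input and asks whether $P$ has a QFLIA pair.
\end{definition}

\begin{remark}
This is a special case of the inference problem of~\cite{pdsc}, for $k$-safety properties of a single loop. There each copy has its own input, and the precondition states that the inputs are equal. One passes between the two forms by conjoining these equalities or by substituting $x$ for all the inputs. Note also that the difficulty lies entirely in the restriction to linear formulas. The quadratic invariant $\Bnd\wedge\bigwedge_i(y_i=xt_i\wedge s_i=t_i^2)$ proves every valid assertion under every alignment.
\end{remark}

\section{Undecidability of Aligned QFLIA Invariant Inference}

We reduce from Hilbert's tenth problem over $\ZZ$. After an example, we show that pairs correspond to polygonal lines inside an intersection of quadrics. We then build quadrics in which a polygonal line has to search for an integer zero of a polynomial.

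\subsection{Warmup: An assertion that needs a change of speeds}

Take $k=3$ and the valid assertion $\ell=0$, where $\ell:=s_1+s_2+2y_2-4s_3$. In every reachable state,
\[
\ell=t_1^2+t_2^2+2xt_2-4t_3^2 .
\]
In lock-step this equals $2t_1(x-t_1)$, which a linear invariant cannot track, as Proposition~\ref{prop:route} will confirm.

Instead, run loop 1 and then loop 2, and let loop 3 join in every second step. Then $t_2=0$ or $t_1=x$ at all times, so $\ell=(t_1+t_2)^2-(2t_3)^2$. Moreover $t_1+t_2-2t_3$ is $0$ or $1$. This gives the inductive invariant
\begin{align*}
&\Bnd\ \wedge\ (t_2=0\vee t_1=x)\ \wedge\\
&\qquad\big((t_1+t_2=2t_3\wedge \ell=0)\ \vee\ (t_1+t_2=2t_3+1\wedge \ell=4t_3+1)\big).
\end{align*}
Up to rounding, the vector $u=t/x$ travels along a segment from $\zero$ to $(1,0,\frac12)$ and then along a segment to $\one$. The alignment works because both segments lie on the quadric $u_1^2+u_2^2+2u_2-4u_3^2=0$.

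\subsection{Alignments as polygonal lines}

For $\ell$ as in~\eqref{eq:ell}, define the quadratic form
\[
F_\ell(x,t):=\sum_{i=1}^k(\alpha_i\,x t_i+\beta_i\,t_i^2),
\]
and let $V_P:=\{u\in\RR^k\mid F_\ell(1,u)=0\text{ for every equation $\ell=0$ of }P\}$. From any state, reachable or not, a transition preserves $y_i-xt_i$ and $s_i-t_i^2$. Hence
\begin{equation}\label{eq:cons}
\text{every transition preserves } \ell(y,s)-F_\ell(x,t).
\end{equation}
If $P$ is valid, then $F_\ell(x,x\one)=0$.

A \emph{polygonal line with $m$ segments} is given by vertices $p_0,\dots,p_m$ with \emph{rational} coordinates, not necessarily distinct, and consists of the segments $[p_{j-1},p_j]$. It is a \emph{route} if $\zero=p_0\le p_1\le\dots\le p_m=\one$. A pair \emph{follows} a route $\Gamma$ if the distance from $t$ to $x\Gamma$ is bounded by one constant over all states of all its runs.

\begin{proposition}\label{prop:route}
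A valid assertion $P$ has a QFLIA pair if and only if $V_P$ contains a route, and the same holds for Presburger pairs. More precisely:
\begin{enumerate}
\item[(a)] Every route in $V_P$ is followed by some QFLIA pair.
\item[(b)] If $P$ has a Presburger pair, then $V_P$ contains a route. If the invariant is a disjunction of $m$ cubes, then $V_P$ contains a route with at most $m$ segments.
\item[(c)] Every route that is followed by a Presburger pair for $P$ lies in $V_P$.
\end{enumerate}
\end{proposition}

\paragraph{Proof.}
\paragraph{$\Leftarrow$:}
We prove (a). Let $\Gamma\subseteq V_P$ be a route with vertices $p_0,\dots,p_m$. For $1\le j\le m$, let $T_j$ be the set of integer vectors $v=(x,t)$ that satisfy $\Bnd$ and
\[
\exists\lambda\in\RR.\quad 0\le\lambda\le x\ \wedge\ \|t-(x-\lambda)p_{j-1}-\lambda p_j\|\le 1 .
\]
Fourier--Motzkin elimination of $\lambda$ shows that $T_j$ is defined by a cube. Put $T:=\bigcup_j T_j$ and
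\begin{align*}
I&:=(x,t)\in T\ \wedge\ \textstyle\bigwedge_\ell\ \ell(y,s)=F_\ell(x,t),\\
C_{\{i\}}&:=\Done\ \vee\ \big(t_i<x\wedge(x,t+e_i)\in T\big).
\end{align*}
All other conditions are false.

We first show that $I$ can be written in QFLIA. Let $U_j$ be the real span of $(1,p_{j-1})$ and $(1,p_j)$. Each $F_\ell$ is homogeneous and vanishes on the segment between these two vectors, so it vanishes on $U_j$. Choose an integer matrix $N_j$ with kernel $U_j$. Every $v\in T_j$ is within distance $1$ of $U_j$, so $N_jv$ is an integer vector of bounded norm. Hence there is a finite set of points $c\in T_j$ such that every $v\in T_j$ satisfies $N_jv=N_jc$ for one of them. For such $v$ and $c$ we have $v-c\in U_j$, and therefore
\[
F_\ell(v)=F_\ell(c)+\nabla F_\ell(c)\cdot(v-c)+F_\ell(v-c)=F_\ell(c)+\nabla F_\ell(c)\cdot(v-c).
\]
So $I$ is equivalent to the finite disjunction, over $j$ and $c$, of the cubes
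\[
v\in T_j\ \wedge\ N_jv=N_jc\ \wedge\ \textstyle\bigwedge_\ell\ \ell(y,s)=F_\ell(c)+\nabla F_\ell(c)\cdot(v-c).
\]

Initiation and fairness are immediate. Consecution follows from~\eqref{eq:cons} and the definition of $C_{\{i\}}$. Safety holds because $\Bnd\wedge\Done$ gives $t=x\one$, where every $F_\ell$ vanishes.

For coverage, let $(x,t)\in T$ with $t\ne x\one$. Parametrize $\Gamma$ by a continuous map $\gamma\colon[0,1]\to\Gamma$ with nondecreasing coordinates. Let $\theta$ be the largest number with $\|t-x\gamma(\theta)\|\le1$. We claim that $x\gamma_i(\theta)=t_i+1$ for some $i$. If $\theta=1$, any $i$ with $t_i<x$ will do. If $\theta<1$ and the claim fails, then $t_i-1\le x\gamma_i(\theta)<t_i+1$ for all $i$. These inequalities survive a small increase of $\theta$, the first by monotonicity and the second by continuity. This contradicts the choice of $\theta$ and proves the claim.

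For this $i$ we have $t_i+1\le x$ and $\|t+e_i-x\gamma(\theta)\|\le1$, so $C_{\{i\}}$ holds. Thus we have a QFLIA pair. It follows $\Gamma$, because its runs stay in $T$.

\paragraph{$\Rightarrow$:}
We prove (b) and (c). As in~\cite{shoham,monniaux}, the starting point is that an invariant must exclude every state from which the assertion will fail, and that this forces it into a curved set.

Take a Presburger pair. All transitions preserve $\Bnd$, so we may conjoin $\Bnd$ to $I$. This does not increase the number of cubes. By (ii), (iv) and (v), every state of $I$ with $t\neq x\one$ has an allowed successor in $I$ with a larger value of $\sum_it_i$. So every state of $I$ leads, within $I$, to a state with $t=x\one$. In that state $\ell=0$ by (iii), and $F_\ell=0$ by validity. By~\eqref{eq:cons},
\begin{equation}\label{eq:graph}
I\ \Rightarrow\ \ell(y,s)=F_\ell(x,t)\qquad\text{for every equation $\ell=0$ of $P$.}
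\end{equation}

\emph{Covering $I$ by subspaces.}
Presburger sets are semilinear~\cite{gs}. So $I=H_1\cup\dots\cup H_m$, where each $H_h$ has the form $B+\NN d_1+\dots+\NN d_n$ for a finite nonempty set $B$ of integer vectors and integer vectors $d_1,\dots,d_n$. A satisfiable cube needs only one such set. To see this, write its real solution set as a polytope plus the cone generated by integer vectors $d_1,\dots,d_n$. Subtracting the integer parts of the coefficients of the $d_i$ moves any integer solution to an integer solution in a fixed bounded set.

Let $\pi$ be the projection onto $(x,t)$, and let $U_h$ be the real span of $\pi d_1,\dots,\pi d_n$. For $b\in B$ and $d\in\NN d_1+\dots+\NN d_n$, apply~\eqref{eq:graph} to the states $b+\nu d$ with $\nu\in\NN$. The left side is affine in $\nu$, while the coefficient of $\nu^2$ on the right is $F_\ell(\pi d)$. Hence $F_\ell(\pi d)=0$. A polynomial that vanishes on $\NN^n$ vanishes on $\RR^n$, so $F_\ell$ vanishes on $U_h$. We have obtained rational subspaces $U_1,\dots,U_m$ and a constant $K$ such that:
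\begin{itemize}
\item if $(1,u)\in U_h$, then $u\in V_P$;
\item every point of $\pi H_h$ is within distance $K$ of $U_h$.
\end{itemize}

\emph{Extracting a route.}
Fix $x>0$ and a run $\sigma_0,\dots,\sigma_N$ on input $x$, and write $t^n$ for the value of $t$ in $\sigma_n$. Put $n_0=0$. Given $n_{j-1}<N$, choose $h_j$ with $\sigma_{n_{j-1}}\in H_{h_j}$. Let $n$ be the \emph{last} index with $\sigma_n\in H_{h_j}$, and put $n_j=\min(n+1,N)$. The indices $h_j$ are distinct, so the process ends with $n_{m'}=N$ for some $m'\le m$. The points $p_j=t^{n_j}/x$ satisfy
\begin{equation}\label{eq:mono}
\zero=p_0\le p_1\le\dots\le p_{m'}=\one .
\end{equation}
A transition moves $t$ by at most $1$, so both $(1,p_{j-1})$ and $(1,p_j)$ are within distance $(K+1)/x$ of $U_{h_j}$.

Infinitely many $x$ give the same sequence $h_1,\dots,h_{m'}$. By compactness of $[0,1]^k$, there are real points $p_0,\dots,p_{m'}$ that satisfy~\eqref{eq:mono} and $(1,p_{j-1}),(1,p_j)\in U_{h_j}$ for all $j$. These constraints are linear equations and inequalities with rational coefficients, so they also have a rational solution. That solution is a route, and it lies in $V_P$ because each $U_{h_j}$ is convex. This proves (b).

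For (c), suppose that the pair follows $\Gamma$ with constant $K'$. Let $u\in\Gamma$ and $x>0$. Along a run on $x$, the sum $\sum_it_i$ grows from $0$ to $kx$ in steps of at most $k$. So some state of the run has $|\sum_it_i-x\sum_iu_i|\le k$. In this state, $\|t-xu'\|\le K'$ for some $u'\in\Gamma$. Any two points of $\Gamma$ are comparable, so
\[
\|xu-xu'\|\le\Big|x\sum_iu_i-x\sum_iu'_i\Big|\le k+kK'.
\]
Thus $(1,u)$ is within distance $O(1/x)$ of the closed set $\bigcup_hU_h$. Letting $x$ grow gives $u\in V_P$.
\qed

\subsection{The reduction}

The equations of $V_P$ contain no mixed products, and routes are monotone. The next lemma removes both restrictions, provided that a bound on the length of the line is known.

\begin{lemma}\label{lem:quadrics}
Let $Z\subseteq\RR^n$ be given by polynomial equations of degree at most two with rational coefficients. Let $a,b\in Z$ be rational points, and let $L>0$ be rational. From these data one can compute a valid assertion $P$ for $\Sq_k$, where $k=(n+1)(n+2)/2$, such that for every $m$:
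\begin{enumerate}
\item[(a)] If $Z$ contains a polygonal line from $a$ to $b$ with $m$ segments and length at most $L$, then $V_P$ contains a route with $m$ segments.
\item[(b)] If $V_P$ contains a route with $m$ segments, then $Z$ contains a polygonal line from $a$ to $b$ with $m$ segments.
\end{enumerate}
\end{lemma}

\begin{proof}
Name the $k$ coordinates $u_i$ for $0\le i\le n$ and $u_{ij}$ for $0\le i<j\le n$. The coordinate $u_0$ serves as a clock. Define an affine map $\Phi\colon\RR^k\to\RR^n$ by
\[
\Phi(u)_i=a_i+u_0(b_i-a_i)+2L(u_i-u_0),\qquad 1\le i\le n .
\]
Then $\Phi(\zero)=a$ and $\Phi(\one)=b$. Consider the set
\[
V=\{u\in\RR^k\mid \Phi(u)\in Z,\ \text{and } 2u_{ij}=u_i+u_j\text{ for all }i<j\}.
\]
In the equations for $\Phi(u)\in Z$, replace each mixed product $u_iu_j$ by $2u_{ij}^2-\frac12(u_i^2+u_j^2)$. This does not change $V$. Every equation of $V$ now involves only coordinates and their squares. Its constant term is zero because $\zero\in V$, and its coefficients sum to zero because $\one\in V$. After clearing denominators, we have $V=V_P$ for a valid assertion $P$.

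For (b), apply $\Phi$ to the route. For (a), let $a=q_0,\dots,q_m=b$ be the vertices. The length is at most $L$, so there are rationals $0=\tau_0\le\dots\le\tau_m=1$ with $\|q_l-q_{l-1}\|\le L(\tau_l-\tau_{l-1})$. Let $p_l$ be the unique point of $V$ with $u_0=\tau_l$ and $\Phi(p_l)=q_l$. Its coordinate $u_i$, for $1\le i\le n$, is
\[
\tau_l+\frac{(q_l)_i-a_i-\tau_l(b_i-a_i)}{2L}.
\]
Since $\|b-a\|\le L$, the numerator changes by at most $2L(\tau_l-\tau_{l-1})$ in absolute value between $l-1$ and $l$. So every $u_i$ is nondecreasing in $l$, and so is every average $u_{ij}$. Also $p_0=\zero$ and $p_m=\one$. Finally, $\Phi$ maps $[p_{l-1},p_l]$ onto $[q_{l-1},q_l]\subseteq Z$, so this route lies in $V$.
\qed
\end{proof}

Let $f$ be a polynomial with integer coefficients, in $r\geq 1$ variables and of degree at most $D$. We construct an intersection of quadrics $Z_f$ in which polygonal lines simulate walks on $\ZZ^r$. Two ingredients are familiar. Evaluating a polynomial by products of matrices is a standard use of Hilbert's tenth problem (see, e.g.,~\cite{bell}). Fitting an unbounded computation into a polygonal trajectory of bounded length, by shrinking it at each step, is the Zeno technique of Asarin and Maler~\cite{am} for hybrid systems. Here there is no dynamics to steer the line, so the quadrics alone must enforce the steps.

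\paragraph{Registers.}
Let $E$ be the space of real polynomials in $r$ variables of degree at most $D$, and let $d=1+\dim E$. A \emph{register} is a vector $R=(\mu,g)\in\RR\times E$, identified with a point of $\RR^d$ through the coefficients of $g$. It \emph{codes} $z\in\ZZ^r$ if $\mu>0$ and $g(\xi)=\mu f(\xi+z)$ as polynomials in $\xi$.

Let $\Delta=\{\pm e_1,\dots,\pm e_r\}$. For $\delta\in\Delta$, define the invertible linear map
\[
B_\delta(\mu,g)=\rho\cdot\big(\mu,\ g(\xi+\delta)\big).
\]
Here $\rho\in(0,\frac12]$ is a rational number, chosen so small that $\|B_\delta R\|\le\frac12\|R\|$ for all $\delta$ and $R$. Note that $R$ codes $z$ if and only if $B_\delta R$ codes $z+\delta$.

\paragraph{The quadrics.}
In what follows, $i$ ranges over the integers modulo $3$ and $\delta$ ranges over $\Delta$. A point consists of three registers $R_i=(\mu_i,g_i)$, \emph{weights} $w_{i,\delta}$, \emph{exit weights} $h_i$, and auxiliary coordinates $o_{i,\delta}$. This makes $3d+12r+3$ real coordinates. Write $W_i$ for $\sum_\delta w_{i,\delta}$, and $\langle\cdot,\cdot\rangle$ for the standard inner product. The set $Z_f$ is defined by
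\begin{align}
o_{i,\delta}-\langle B_\delta R_i,\,R_{i+1}\rangle&=0,\label{q1}\\
w_{i,\delta}\cdot(R_{i+1}-B_\delta R_i)&=0,\label{q2}\\
w_{i,\delta}\cdot(\rho W_{i-1}+W_i+\rho^{-1}W_{i+1}+h_i-\mu_i)&=0,\label{q3}\\
h_i\cdot g_i(\zero)&=0.\label{q4}
\end{align}
Informally, a nonzero weight links two registers by~\eqref{q2}, and linked registers cannot move along a segment because of~\eqref{q1}. By~\eqref{q3}, a weight can vanish only by handing over to another weight or to an exit weight. By~\eqref{q4}, an exit is possible only at a zero of $f$.

The starting point $a_f$ has $R_0=(1,f)$, $R_1=B_{e_1}R_0$, $R_2=0$ and $w_{0,e_1}=1$. Its other weights and its exit weights are zero, and its coordinates $o_{i,\delta}$ are given by~\eqref{q1}. Both $a_f$ and the origin are rational points of $Z_f$. Put $c=\|(1,f)\|\ge1$ and $L_f=40dc^2$.

\begin{proposition}\label{prop:walk}
The set $Z_f$ contains a polygonal line from $a_f$ to the origin if and only if $f$ has a zero in $\ZZ^r$. If $f$ has such a zero, the line can be chosen of length at most $L_f$. If there is such a line with $m$ segments, then $f$ has a zero $z\in\ZZ^r$ with $\|z\|_1\le m$.
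\end{proposition}

\paragraph{Proof.}
\paragraph{$\Leftarrow$:}
Choose a walk $\zero=z_0,z_1,\dots,z_{N+1}$ with steps $\delta_n=z_{n+1}-z_n\in\Delta$, such that $\delta_0=e_1$ and $f(z_N)=0$. Put $X_{-1}=0$, and $X_n=\rho^n\cdot(1,f(\xi+z_n))$ for $0\le n\le N+1$. Then $X_{n+1}=B_{\delta_n}X_n$ for $0\le n\le N$, and $\|X_n\|\le2^{-n}c$.

Read the subscripts of registers and exit weights, and the first subscripts of weights, modulo $3$. For $0\le n\le N$, let \emph{stage $n$} be the point with
\[
R_n=X_n,\qquad R_{n+1}=X_{n+1},\qquad R_{n+2}=X_{n-1},\qquad w_{n,\delta_n}=\rho^n ,
\]
and with all other weights and all exit weights zero. Here and below, the coordinates $o_{i,\delta}$ are determined by~\eqref{q1}. Stage $0$ is $a_f$. In each move below, a parameter $\theta$ runs from $0$ to $1$ and at most one register changes. So the $o_{i,\delta}$ are affine in $\theta$, and the move is a segment.

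For $n<N$, we pass from stage $n$ to stage $n+1$ in two moves.
\begin{enumerate}
\item Set $R_{n+2}=(1-\theta)X_{n-1}+\theta X_{n+2}$. The only nonzero weight is $w_{n,\delta_n}$, and its equations~\eqref{q2} and~\eqref{q3} hold and do not mention $R_{n+2}$.
\item Set $w_{n,\delta_n}=(1-\theta)\rho^n$ and $w_{n+1,\delta_{n+1}}=\theta\rho^{n+1}$. Equation~\eqref{q2} holds for both weights. So does~\eqref{q3}, because $W_{n+2}=0$ and
\[
W_n+\rho^{-1}W_{n+1}=\rho^n=\mu_n,\qquad \rho W_n+W_{n+1}=\rho^{n+1}=\mu_{n+1}.
\]
\end{enumerate}
In both moves the exit weights are zero, so~\eqref{q4} holds.

From stage $N$ we reach the origin in five moves. First set $w_{N,\delta_N}=(1-\theta)\rho^N$ and $h_N=\theta\rho^N$. This respects~\eqref{q2} and~\eqref{q3}, and it respects~\eqref{q4} because $g_N(\zero)=\rho^Nf(z_N)=0$. All the weights $w_{i,\delta}$ are now zero. Next move $h_N$ to $0$. Finally move the three registers to $0$, one at a time.

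It remains to bound the length. There are at most five moves between stage $n$ and the next stage, or the origin if $n=N$. During these moves, registers have norm at most $2^{1-n}c$, weights and exit weights lie in $[0,2^{-n}]$, and $|o_{i,\delta}|\le d\cdot2^{-n}c\cdot2^{1-n}c$. So every point visited has norm at most $2^{1-n}dc^2$, and each move has length at most $2^{2-n}dc^2$. The total length is at most $\sum_{n\ge0}5\cdot2^{2-n}dc^2=L_f$.

\paragraph{$\Rightarrow$:}
Let $a_f=q_0,\dots,q_m$ be the vertices of a polygonal line in $Z_f$, and suppose that $f$ has no integer zero $z$ with $\|z\|_1\le m$. We prove the following for $0\le l\le m$, by induction on $l$.
\begin{quote}
At $q_l$ there are $i$ and $\delta$ such that $w_{i,\delta}\ne0$ and $R_i$ codes some $z\in\ZZ^r$ with $\|z\|_1\le l$.
\end{quote}
For $l=m$, this shows that $q_m$ is not the origin, which is what we need.

For $l=0$, take $i=0$, $\delta=e_1$ and $z=\zero$. Now let $l<m$, and let $i,\delta,z$ witness the claim at $q_l$. On the segment $(1-\theta)q_l+\theta q_{l+1}$, every coordinate is an affine function of $\theta$, and \eqref{q1}--\eqref{q4} are polynomial identities in $\theta$. The function $w_{i,\delta}$ is not identically zero. So~\eqref{q2} and~\eqref{q3} give, on the whole segment including its end,
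\begin{equation}\label{eq:link}
R_{i+1}=B_\delta R_i
\qquad\text{and}\qquad
\rho W_{i-1}+W_i+\rho^{-1}W_{i+1}+h_i=\mu_i .
\end{equation}
Write $\dot R_i$ for the change in $R_i$ from $q_l$ to $q_{l+1}$. The coefficient of $\theta^2$ in~\eqref{q1} gives $\langle B_\delta\dot R_i,\dot R_{i+1}\rangle=0$. By~\eqref{eq:link}, $\dot R_{i+1}=B_\delta\dot R_i$. Hence $B_\delta\dot R_i=0$, and $\dot R_i=0$ because $B_\delta$ is invertible.

So at $q_{l+1}$ the register $R_i$ still codes $z$, and $R_{i+1}$ codes $z+\delta$. At this point $g_i(\zero)=\mu_if(z)\ne0$, so $h_i=0$ by~\eqref{q4}. Since $\mu_i>0$, the second equation of~\eqref{eq:link} shows that some weight $w_{j,\delta'}$ is nonzero at $q_{l+1}$. There are three cases.
\begin{itemize}
\item If $j=i$, then $R_j$ codes $z$.
\item If $j=i+1$, then $R_j$ codes $z+\delta$.
\item If $j=i-1$, then~\eqref{q2} gives $R_i=B_{\delta'}R_j$, so $R_j$ codes $z-\delta'$.
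\end{itemize}
In each case $R_j$ codes a vector $z'$ with $\|z'\|_1\le l+1$. This completes the induction.
\qed

\begin{remark}
Equation~\eqref{q1} may look superfluous, since it only defines a coordinate that occurs nowhere else. Indeed it has no effect on which points are joined by continuous paths, and connectivity of real algebraic sets is decidable. Its role is to bend $Z_f$, so that a motion of two linked registers is never straight. In the program, such a motion would be an alignment that a linear invariant cannot track.
\end{remark}

We can now combine the three steps.

\begin{theorem}\label{thm:main}
There is a constant $k$ for which the following hold.
\begin{enumerate}
\item[(a)] Inferring aligned QFLIA invariants for the fixed program $\Sq_k$ is undecidable. It is complete for the recursively enumerable sets.
\item[(b)] The same is true of the existence of a Presburger pair.
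\item[(c)] There is no computable function $M$ such that every valid assertion $P$ that has a QFLIA pair has one whose invariant is a disjunction of at most $M(P)$ cubes.
\end{enumerate}
\end{theorem}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{mat}, there is a polynomial $G(n,\xi_1,\dots,\xi_r)$ with integer coefficients such that $f_n:=G(n,\cdot)$ has a zero in $\ZZ^r$ exactly when the $n$th Turing machine halts. Let $D$ be the degree of $G$. Apply Lemma~\ref{lem:quadrics} to $Z_{f_n}$, the point $a_{f_n}$, the origin and the bound $L_{f_n}$. This yields a valid assertion $P_n$, computable from $n$. The number $k$ of loops depends only on $r$ and $D$.

If $f_n$ has an integer zero, then $V_{P_n}$ contains a route by Proposition~\ref{prop:walk} and Lemma~\ref{lem:quadrics}(a). So $P_n$ has a QFLIA pair by Proposition~\ref{prop:route}(a). Conversely, if $P_n$ has a Presburger pair, then Proposition~\ref{prop:route}(b), Lemma~\ref{lem:quadrics}(b) and Proposition~\ref{prop:walk} give an integer zero of $f_n$. This reduces the halting problem to both problems, which have the same positive instances by Proposition~\ref{prop:route}. These instances are recursively enumerable, since requirements (i)--(v) are decidable for each candidate QFLIA pair. This proves (a) and (b).

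If the invariant is a disjunction of $m$ cubes, the same three statements give a zero $z$ with $\|z\|_1\le m$. So a function $M$ as in (c) would let us decide halting by testing the finitely many $z$ with $\|z\|_1\le M(P_n)$.
\qed
\end{proof}

\section{Inference with a Bounded Number of Phases}

Say that a pair has \emph{$m$ phases} if it follows a route with $m$ segments. Within one phase, the loops advance at constant relative speeds, up to a bounded error.

Once the route is given, inference is easy. By Proposition~\ref{prop:route}, some QFLIA pair follows $\Gamma$ if and only if $\Gamma\subseteq V_P$. This can be checked in polynomial time by evaluating the equations at the endpoints and the midpoint of each segment. The two standard compositions are special cases.
\begin{itemize}
\item The sequential order of Fig.~\ref{fig:prog} follows the route that raises one coordinate at a time. This route lies in $V_P$ only if all the coefficients in $P$ are zero. So in this order only the trivial assertion has a linear invariant.
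\item Lock-step follows $[\zero,\one]$, the only route with one segment. For valid $P$, this route lies in $V_P$ exactly when $\sum_i\alpha_i=\sum_i\beta_i=0$ in each equation. In that case, the invariant stating that all the loops are in the same state proves $P$.
\end{itemize}
The second case also shows that both accumulators are needed in Theorem~\ref{thm:main}. A valid assertion that mentions only the $y_i$, or only the $s_i$, is always provable in lock-step.

The instances of Theorem~\ref{thm:main} need unboundedly many phases. With a bounded number, the difficulty moves to the choice of the rational speeds.

\begin{proposition}\label{prop:two}
From a finite system $\Sigma$ of polynomial equations over $\QQ$, one can compute a number $k$ and a valid assertion $P$ for $\Sq_k$ such that:
\begin{enumerate}
\item[(a)] If $\Sigma$ has a rational solution of norm at most $1$, then $P$ has a QFLIA pair with two phases.
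\item[(b)] If $\Sigma$ has no rational solution, then $P$ has no Presburger pair.
\end{enumerate}
\end{proposition}

\begin{proof}
Introduce a new variable for each monomial of degree between two and the degree of $\Sigma$, with an equation that defines it as a product of two earlier variables. This preserves rational solvability, and also rational solvability within norm $1$. So we may assume that $\Sigma$ consists of equations $g(v)=0$ of degree at most two. For each of them, let $\hat g(v,\eta)$ be the quadratic form with $\hat g(v,1)=g(v)$. Let $Z$ be the set of points $(v,\sigma,\tau)$ with
\[
\tau(1-\sigma)=0\qquad\text{and}\qquad\hat g(v,\sigma-\tau)=0\ \text{ for all }g .
\]
Obtain $P$ from Lemma~\ref{lem:quadrics} with $a=(\zero,0,0)$, $b=(\zero,1,1)$ and $L=2$.

Let $v$ be a rational solution with $\|v\|\le1$. For $0\le\theta\le1$, the points $(\theta v,\theta,0)$ and $((1-\theta)v,1,\theta)$ lie in $Z$ by homogeneity. They form a polygonal line from $a$ to $b$ with two segments and length $2$. Now (a) follows from Lemma~\ref{lem:quadrics}(a) and Proposition~\ref{prop:route}(a).

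Suppose that $P$ has a Presburger pair. By Proposition~\ref{prop:route}(b) and Lemma~\ref{lem:quadrics}(b), $Z$ contains a polygonal line from $a$ to $b$. Each of its segments lies in $\{\tau=0\}$ or in $\{\sigma=1\}$. Consider the first vertex with $\sigma=1$. The segment that arrives there does not lie in $\{\sigma=1\}$, so the vertex has the form $(v,1,0)$. Then $v$ is a rational solution of $\Sigma$, which proves (b).
\qed
\end{proof}

\begin{theorem}\label{thm:phases}
Fix $m\ge1$, and consider the problem of deciding, given $k$ and a valid assertion $P$ for $\Sq_k$, whether $P$ has a QFLIA pair with $m$ phases. For $m=1$ it is decidable in polynomial time. For $m\ge2$, an algorithm for it would give an algorithm for Hilbert's tenth problem over $\QQ$. Given the negative solution of that problem in~\cite{h10q,bb}, it is therefore undecidable for every $m\geq 2$.
\end{theorem}

\begin{proof}
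The case $m=1$ was treated above. Let $m\ge2$, and suppose that there is an algorithm. Consider a projective variety given by homogeneous equations over $\QQ$ in $\xi_0,\dots,\xi_r$. Let $\Sigma_j$ consist of these equations together with $\xi_j=1$.

If the variety has a rational point, divide that point by a coordinate of largest absolute value. This gives a rational solution of norm $1$ to some $\Sigma_j$. If the variety has no rational point, then no $\Sigma_j$ has a rational solution. A pair with two phases also has $m$ phases, since vertices may repeat. So by Proposition~\ref{prop:two}, $r+1$ calls to the algorithm decide whether the variety has a rational point.

Poonen~\cite{poonen} proved that if the existence of a rational point is decidable for smooth projective geometrically integral varieties over $\QQ$, then it is decidable for all varieties over $\QQ$. The latter includes Hilbert's tenth problem over $\QQ$.
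\qed
\end{proof}

\end{document}
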